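\documentclass{amsart}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[inline]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\def\uvtheta{\bm{\theta}}
\def\given{\,|\,}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\one{\bm{1}}
\def\Nb{\overline{\mathrm{N}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title[A sharp forgetting threshold]{A sharp forgetting threshold for inference in hidden Markov models with outer probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
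We develop the large-sample theory of hidden Markov models whose hidden state is described by possibility functions, by probability distributions or by a combination of the two. The state space is arbitrary. We assume a Doeblin-type bound on the transitions, regular dependence on a finite-dimensional parameter, rapidly mixing stationary data and a limiting log-likelihood with a quadratic maximum. Let $\omega_n$ be the mean influence of the initial condition on the filter after $n$ steps, at the best-fitting parameter only. We show that the posterior possibility function contracts at rate $n^{-1/2}(1+\sum_{k\le n}\sqrt{\omega_k}/k)$. This is $O(n^{-1/2}\log n)$ even for a filter that never forgets. When the series converges, the Bernstein--von Mises theorem holds if and only if the limiting log-likelihood has a second-order expansion at its maximum, and the maximum a posteriori estimator is then asymptotically normal. For every non-increasing forgetting rate that makes the series diverge, we construct a model that forgets at least this fast, attains the corresponding contraction rate and gives vanishing credibility to the best-fitting parameter. Among powers of the logarithm, the threshold is $\omega_n=(\log n)^{-2}$. A solvable example shows that the curvature of the posterior at its mode can understate its variance by an arbitrarily large factor.
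\end{abstract}

\maketitle

\section{Formulation}
\label{sec:form}

A recurring task in statistics is to learn a parameter $\theta$ from observations $Y_1,\dots,Y_n$ that are driven by an unobserved state. If the state is modelled as a Markov chain, the likelihood is an integral over hidden paths. Under positivity and smoothness conditions, the maximum likelihood estimator is then asymptotically normal \citep{BRR98,DMR04} and the Bernstein--von Mises (BvM) theorem holds \citep{GS08}. These results use the fact that the filter forgets its initial condition geometrically fast, uniformly in $\theta$, to control two derivatives of the log-likelihood.

A hidden state can also be unknown without being random. Outer probability measures (o.p.m.s) describe such quantities by taking suprema in place of integrals, and filtering recursions are available for them \citep{HB18}. \citet{HCD19} began the corresponding asymptotic theory, with a BvM theorem and the asymptotic normality of the maximum a posteriori (MAP) estimator for independent observations and smooth likelihoods. Their stated aim is inference with deterministic and random uncertainty together, and they leave dynamical systems as an open direction. The later BvM theorems of \citet{HHCD25} and, for inferential models, of \citet{MW25} also concern independent observations.

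Both ingredients of the classical argument are lost when hidden paths are maximised over. The log-likelihood is no longer differentiable, since the best path changes with $\theta$. Positive transitions no longer make the filter contract, so it can forget arbitrarily slowly or not at all. In this article we determine how much forgetting is needed.

\subsection{Proposed approach}

Let $\theta_0$ maximise the limiting log-likelihood, and let $\omega_n$ measure what the filter at $\theta_0$ retains of its initial condition after $n$ steps (Definition~\ref{def:forget}). Under the mixing, positivity, regularity and curvature assumptions \ref{A:mix}--\ref{A:prior} below, the posterior contracts at rate $r_n/\sqrt n$, where
\begin{equation}
\label{eq:rate}
r_n = 1+\sum_{k=1}^n \frac{\sqrt{\omega_k}}{k}.
\end{equation}
No better bound in terms of the forgetting rate is possible.

Our starting point is that suprema and integrals both preserve log-convexity. For any o.p.m., the second differences of the log-likelihood in $\theta$ are therefore bounded from below, for every data sequence. At $\theta_0$ their mean is also bounded from above, because $\theta_0$ is a maximum. They must then be small, and this replaces all control of the derivatives of the filter. It also explains \eqref{eq:rate}. If the log-likelihood ratios of two adjacent blocks of length $m$ add up to within $\varepsilon$, then their slopes at $\theta_0$ add up to within $\sqrt{m\varepsilon}$. Each doubling of the sample size thus adds at most a multiple of $\sqrt\varepsilon$ to the normalised score, and $r_n$ is the sum over all doublings.

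\subsection{Estimation along the best path}

For a finite state space, maximising jointly over the parameter and the hidden path is the objective of segmental $k$-means, or Viterbi training \citep{JR90}. It is known that $\theta_0$ then differs in general from the parameter that generated the data \citep{LK08}. Limit theorems for the best path at a fixed parameter have been derived from regeneration times \citep{Cal06,LS21}. For continuous states, the best path has been shown to stabilise under strong log-concavity \citep{CR11,WJD18}, and exponential forgetting has been proved for a class of randomly kicked models on the torus \citep{IKZ17}. The closest result on the parameter itself that we know of is the central limit theorem of \citet{Pol82} for $k$-means, where there are no dynamics.

Several of our tools adapt known ideas. \citet{Nie92} uses convexity to pass from the smoothness of a mean criterion to a stochastic expansion. There, a sum of independent convex functions is minimised, whereas our criterion is maximised and is not a sum. The stopping argument in Lemma~\ref{lem:remainder} follows \citet{HJ74}. Dyadic splitting of a nearly additive functional is used, for instance, by \citet{LG86}, and the summability condition recalls that of \citet{MW00}.

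\subsection{Structure and contributions}

Sections~\ref{sec:model} and~\ref{sec:forget} introduce the models and the forgetting coefficient. Section~\ref{sec:asymp} contains the following results, all under Assumptions~\ref{A:mix}--\ref{A:prior}.
\begin{enumerate}[label=\arabic*), wide, nosep]
\item The posterior contracts at rate $r_n/\sqrt n$, so that a lack of forgetting costs at most a factor $\log n$ (Theorem~\ref{thm:rate}).
\item If $r_n$ is bounded, the BvM theorem is equivalent to a second-order expansion of the limiting log-likelihood (Theorem~\ref{thm:BvM}). In that case we obtain the limit laws of the MAP and of the credibility of $\theta_0$ (Corollary~\ref{cor:freq}).
\item The rate is attained, and root-$n$ consistency fails, by some model within any non-increasing bound on the forgetting rate for which the series diverges (Theorem~\ref{thm:sharp}).
\item In a two-state model, the observed information is not the precision of the limiting posterior, and without forgetting the posterior need not be asymptotically normal (Proposition~\ref{prop:example}).
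\end{enumerate}
All proofs are in the appendix.

\subsection{Notations}

We write $\PP$, $\E$ and $\|\cdot\|_p$ for probability, expectation and $L^p$ norm under the law of the data, and $|\cdot|$ for the Euclidean norm. For a bounded function, $\osc\chi=\sup\chi-\inf\chi$. The normal distribution is $\mathrm N(\mu,V)$, and the normal possibility function is
$$
\Nb(\theta;\mu,V)=\exp\big(-\tfrac12(\theta-\mu)^\top V^{-1}(\theta-\mu)\big).
$$
Log-likelihoods and forgetting coefficients are assumed to be measurable functions of the data. Statements involving suprema over $\theta$ are understood in outer probability if necessary.

\section{Hidden Markov modelling with o.p.m.s}
\label{sec:model}

\paragraph{Outer probability measures.}
Let $\mathcal X$ be a set and let $\mathcal F$ be the set of positive functions on $\mathcal X$ with bounded logarithm. We treat an o.p.m.\ as a functional $\bar Q:\mathcal F\to(0,\infty)$ that is monotone, positively homogeneous and sub-additive, with $\bar Q(\one)=1$. Examples are the (outer) integral against a probability distribution, the supremum $\sup_x f(x)\varphi(x)$ against a possibility function $f$, i.e.\ a non-negative function with supremum $1$, and any nesting of the two.

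\paragraph{The model.}
Let $\Theta\subset\mathbb R^d$ be compact and convex. A model consists of a reference o.p.m.\ $\bar Q$, an initial o.p.m.\ $\bar P_0$, transition weights $q_\theta(x,x')>0$ and observation weights $g_\theta(x',y)>0$. Set $w_\theta(x,x',y)=q_\theta(x,x')g_\theta(x',y)$ and
$$
T^\theta_t\varphi(x)=\bar Q\big(w_\theta(x,\cdot,Y_t)\varphi\big),\qquad T^\theta_{s,t}=T^\theta_{s+1}\circ\dots\circ T^\theta_t,
$$
with $T^\theta_{t,t}$ the identity. The log-likelihood is $\ell_n(\theta)=\log\bar P_0(T^\theta_{0,n}\one)$. If $\bar Q$ and $\bar P_0$ are integrals, this is a standard hidden Markov model. If both are the plain supremum, we call the model \emph{possibilistic}, and
$$
\ell_n(\theta)=\log\sup_{x_0,\dots,x_n}\prod_{t=1}^n q_\theta(x_{t-1},x_t)g_\theta(x_t,Y_t).
$$
In applications the weights are normalised as densities or as possibility functions, but the proofs do not use this.

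\paragraph{Assumptions.}
The data need not come from the model. Let $\alpha(n)$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $A\in\sigma(Y_t:t\le0)$ and $B\in\sigma(Y_t:t\ge n)$.
\begin{enumerate}[label=A.\arabic*, series=assump]
\item\label{A:mix} The sequence $(Y_t)_{t\in\mathbb Z}$ is stationary, and $\alpha(n)=O(n^{-p})$ for every $p$.
\item\label{A:doeblin} There is $\kappa<\infty$ such that $q_\theta(x,x')\le e^\kappa q_\theta(\tilde x,x')$ for all $\theta,x,\tilde x,x'$.
\item\label{A:reg} There is a function $M\ge1$ such that $M(Y_0)$ has moments of all orders and, for all $x,x',y$, the map $\theta\mapsto\log w_\theta(x,x',y)$ is at most $M(y)$ in absolute value, is $M(y)$-Lipschitz, and becomes convex on adding $\frac12M(y)|\theta|^2$.
\end{enumerate}
Assumption~\ref{A:doeblin} is the usual Doeblin-type condition. The requirements on $w_\theta$ in \ref{A:reg} hold if $\log w_\theta$ and its first two derivatives in $\theta$ are bounded by $M(y)$. No convexity or continuity in the hidden state is assumed. We write $\Lambda_{s,t}=\sum_{i=s+1}^tM(Y_i)$.

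\begin{prop}
\label{prop:basic}
Under Assumptions~\ref{A:mix}--\ref{A:reg}, the function $\ell_n(\theta)+\frac12\Lambda_{0,n}|\theta|^2$ is convex in $\theta$, and the limit $\ell(\theta)=\lim_n n^{-1}\E\ell_n(\theta)$ exists for all $\theta\in\Theta$.
\end{prop}

\section{Forgetting of the initial condition}
\label{sec:forget}

The filter at time $n$ is the o.p.m.\ $\varphi\mapsto\bar P_0(T^\theta_{0,n}\varphi)/\bar P_0(T^\theta_{0,n}\one)$. We measure its dependence on $\bar P_0$ by the projective diameter of \citet{Bir57}.

\begin{defn}
\label{def:forget}
For $s<t$, let
$$
\delta^\theta_{s,t}=\sup_{\varphi,\psi\in\mathcal F}\osc\log\frac{T^\theta_{s,t}\varphi}{T^\theta_{s,t}\psi}.
$$
For a distinguished parameter $\theta_0$, we write $\delta_{s,t}=\delta^{\theta_0}_{s,t}$ and $\omega_n=\E\delta_{0,n}$.
\end{defn}

Filters started from any two initial o.p.m.s agree at time $n$ to within a factor $\exp(\delta^\theta_{0,n})$. The sequence $\omega_n$ is non-increasing and at most $2\kappa$ (Lemma~\ref{lem:delta}), so $r_n=O(\log n)$ in all cases. The critical condition is
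\begin{equation}
\label{eq:dini}
\sum_{n\ge1}\frac{\sqrt{\omega_n}}{n}<\infty.
\end{equation}

\begin{prop}
\label{prop:suff}
Under Assumptions~\ref{A:mix}--\ref{A:reg}, condition \eqref{eq:dini} holds in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\liminf_n\PP\big(\delta_{0,n}\le(\log n)^{-a}\big)>0$ for some $a>2$;
\item $\mathcal X=\mathcal Z\times\mathcal U$ with $\mathcal U$ finite, $\bar Q(\varphi)=\sup_z|\mathcal U|^{-1}\sum_u\varphi(z,u)$, and $q_{\theta_0}(x,x')$ depends on $x=(z,u)$ only through $u$.
\end{enumerate}
\end{prop}

Case (i) holds if some finite stretch of data makes the filter forget exactly with positive probability. It also follows from almost sure exponential forgetting, such as that of \citet{IKZ17}, with no integrability of the constants and no uniformity in $\theta$. Case (ii) is a mixed model: a random chain $u_t$ whose transitions and observations depend on unknown deterministic inputs $z_t$.

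\section{Asymptotic analysis with dependent observations}
\label{sec:asymp}

As in \citet[Section~3.2]{HCD19}, the target $\theta_0$ is the maximiser of the limiting log-likelihood. From now on, $\omega_n$ and $r_n$ refer to this parameter. Given a prior possibility function $f_{\uvtheta}$, the posterior is
$$
f_{\uvtheta}(\theta\given Y_{1:n})=\frac{e^{\ell_n(\theta)}f_{\uvtheta}(\theta)}{\sup_{\theta'\in\Theta}e^{\ell_n(\theta')}f_{\uvtheta}(\theta')}.
$$
By a MAP we mean any estimator $\theta^*_n$ with $f_{\uvtheta}(\theta^*_n\given Y_{1:n})\to1$ in probability. We add two assumptions.
\begin{enumerate}[resume*=assump]
\item\label{A:max} There are an interior point $\theta_0$ of $\Theta$ and $c_0>0$ such that $\ell(\theta)\le\ell(\theta_0)-c_0|\theta-\theta_0|^2$ on $\Theta$.
\item\label{A:prior} The prior $f_{\uvtheta}$ is positive and continuous at $\theta_0$.
\end{enumerate}

\subsection{Posterior contraction and shape}

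The first theorem does not require the filter to forget.

\begin{thm}
\label{thm:rate}
Under Assumptions~\ref{A:mix}--\ref{A:prior}, there are $c,C>0$ such that, for each $K\ge2$, with probability at least $1-C/K^2-o(1)$,
$$
f_{\uvtheta}(\theta\given Y_{1:n})\le C\exp\big(-cn|\theta-\theta_0|^2\big)\qquad\text{whenever}\quad|\theta-\theta_0|\ge\frac{Kr_n}{\sqrt n}.
$$
In particular $\theta^*_n-\theta_0=O_{\PP}(r_n/\sqrt n)$, which is always $O_{\PP}(n^{-1/2}\log n)$.
\end{thm}

To describe the posterior near $\theta_0$, let $\gamma_n(h)=n\big(\ell(\theta_0+h/\sqrt n)-\ell(\theta_0)\big)$.

\begin{prop}
\label{prop:LAN}
Under Assumptions~\ref{A:mix}--\ref{A:max}, if $\omega_n\to0$, there are centred random vectors $\Delta_n$ such that, for every $K$,
\begin{equation}
\label{eq:LAN}
\sup_{|h|\le K}\big|\ell_n(\theta_0+h/\sqrt n)-\ell_n(\theta_0)-h^\top\Delta_n-\gamma_n(h)\big|\to0
\end{equation}
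in probability. If \eqref{eq:dini} holds, then $\mathrm{Cov}(\Delta_n)$ converges to a possibly singular matrix $\Sigma$, and $\Delta_n\to\mathrm N(0,\Sigma)$ in distribution.
\end{prop}

\begin{thm}[Bernstein--von Mises]
\label{thm:BvM}
Suppose that Assumptions~\ref{A:mix}--\ref{A:prior} and condition \eqref{eq:dini} hold, and let $\mathcal J$ be a positive definite matrix. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item as $\theta\to\theta_0$,
\begin{equation}
\label{eq:taylor}
\ell(\theta)=\ell(\theta_0)-\tfrac12(\theta-\theta_0)^\top\mathcal J(\theta-\theta_0)+o(|\theta-\theta_0|^2);
\end{equation}
\item there are random vectors $\mu_n$ such that, in probability,
$$
\sup_{\theta\in\Theta}\big|f_{\uvtheta}(\theta\given Y_{1:n})-\Nb\big(\theta;\mu_n,(n\mathcal J)^{-1}\big)\big|\to0.
$$
\end{enumerate}
When they hold, one can take $\mu_n=\theta_0+\mathcal J^{-1}\Delta_n/\sqrt n$.
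\end{thm}

The convergence in (b) is uniform. It therefore passes to the credibility of every subset of $\Theta$ and to every marginal posterior.

\subsection{Frequentist consequences}

\begin{cor}
\label{cor:freq}
Under Assumptions~\ref{A:mix}--\ref{A:prior}, \eqref{eq:dini} and \eqref{eq:taylor}, with $Z\sim\mathrm N(0,\Sigma)$,
$$
\sqrt n(\theta^*_n-\theta_0)\to\mathcal J^{-1}Z\qquad\text{and}\qquad-2\log f_{\uvtheta}(\theta_0\given Y_{1:n})\to Z^\top\mathcal J^{-1}Z
$$
in distribution.
\end{cor}

\subsection{Sharpness}

Neither the rate in Theorem~\ref{thm:rate} nor condition \eqref{eq:dini} in Corollary~\ref{cor:freq} can be improved. This remains so for independent data and polynomial dependence on the parameter.

\begin{thm}
\label{thm:sharp}
Let $(v_n)$ be positive and non-increasing, and suppose that $\tilde r_n=1+\sum_{k\le n}\sqrt{v_k}/k$ tends to infinity. There is a possibilistic model with $\Theta=[-1,1]$, i.i.d.\ observations, $f_{\uvtheta}=\one$ and $\log w_\theta$ quadratic in $\theta$, such that
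\begin{enumerate}[label=(\roman*)]
\item Assumptions~\ref{A:mix}--\ref{A:prior} hold, with $\theta_0=0$ and $\ell(\theta)=\ell(0)-\theta^2/2$;
\item $\delta_{0,n}\le v_n$ almost surely, for every $n$;
\item for every positive sequence $\epsilon_n\to0$, in probability,
$$
\sup\big\{f_{\uvtheta}(\theta\given Y_{1:n}):|\theta|\le\epsilon_n\tilde r_n/\sqrt n\big\}\to0.
$$
\end{enumerate}
\end{thm}

In these models $\sqrt n|\theta^*_n-\theta_0|\to\infty$ in probability. Moreover, for each fixed $a\in(0,1)$, the coverage of the credible set $\{\theta:f_{\uvtheta}(\theta\given Y_{1:n})\ge a\}$ tends to zero. Theorems~\ref{thm:rate} and~\ref{thm:sharp} together give the worst-case errors in Table~\ref{tbl:rates}.

\begin{table}[h]
\caption{Worst-case order of $|\theta_n^*-\theta_0|$ under \ref{A:mix}--\ref{A:prior}}
\label{tbl:rates}
\renewcommand\arraystretch{1.25}
\begin{tabular}{l | l}
Bound on $\omega_n$ & Error of the MAP\\
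\hline
none & $n^{-1/2}\log n$\\
$O((\log n)^{-a})$, $0<a<2$ & $n^{-1/2}(\log n)^{1-a/2}$\\
$O((\log n)^{-2})$ & $n^{-1/2}\log\log n$\\
$O((\log n)^{-a})$, $a>2$ & $n^{-1/2}$
\end{tabular}
\end{table}

\subsection{A solvable example: switching between two means}

\citet{HCD19} define the variance of a possibility function as minus the inverse of its second derivative at the mode. For their smooth likelihoods this is also the variance in the BvM theorem. With hidden states the two can differ.

Consider the possibilistic model with $\mathcal X=\{-1,1\}$, $g_\theta(x,y)=\Nb(y;\theta x,1)$, and $q(x,x')$ equal to $1$ if $x=x'$ and to $e^{-\kappa}$ otherwise, where $\kappa>0$. Take $f_{\uvtheta}=\one$, and let the observations be i.i.d.\ with density $\frac12e^{-|y|}$. This is a random-field Ising chain at zero temperature, for which exponential disorder is known to allow exact calculations \citep{NL86}.

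\begin{prop}
\label{prop:example}
In this model,
$$
\ell(\theta)=-1-\frac{\theta^2}2+\frac{2\theta^2}{2|\theta|+\kappa}.
$$
Assumptions~\ref{A:mix}--\ref{A:prior} and the expansion \eqref{eq:taylor} hold in both of the following cases.
\begin{enumerate}[label=(\roman*)]
\item Let $\kappa=2a(1+a)$ with $0<a<1$, so that $\kappa<4$, and let $\Theta=[0,2]$. Then \eqref{eq:dini} holds, and the BvM theorem holds with
$$
\theta_0=1-a^2,\qquad\mathcal J=\frac{(1-a)(1+2a)}{1+a}<1.
$$
However, $-\ell_n''=n$ at every interior maximiser of $\ell_n$.
\item Let $\kappa>4$ and $\Theta=[-2,2]$. Then $\theta_0=0$ and $\omega_n=2\kappa$ for all $n$. No sequence of normal possibility functions, even with random parameters, approximates the posterior uniformly in probability.
\end{enumerate}
\end{prop}

\begin{remark}
In case (i), the curvature at the mode understates the limiting variance by the factor $1/\mathcal J$, which is unbounded as $\kappa\uparrow4$. It ignores the kinks at which the best path changes. In the setting of Corollary~\ref{cor:freq}, the correct matrix can still be read from the posterior, since $-2\log f_{\uvtheta}(\theta^*_n+h/\sqrt n\given Y_{1:n})\to h^\top\mathcal Jh$ in probability.
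\end{remark}

\section{Conclusion}

Under Assumptions~\ref{A:mix}--\ref{A:prior}, the worst-case accuracy of inference in a hidden Markov model with o.p.m.s is governed by one series, computed at one parameter value. Its convergence, together with \eqref{eq:taylor}, gives the standard asymptotic theory for any combination of deterministic and random uncertainty. Its partial sums give the exact worst-case loss when it diverges.

The sharpness is over a class of models, so a particular model that violates \eqref{eq:dini} can still behave well. The models of Theorem~\ref{thm:sharp} have infinitely many states, and we do not know whether a finite state space always gives the rate $n^{-1/2}$. Assumption~\ref{A:doeblin} excludes normal transitions on unbounded spaces, which would be a natural next case.

\appendix

\section{Auxiliary results and proofs for Sections~\ref{sec:model} and~\ref{sec:forget}}

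Assumptions~\ref{A:mix}--\ref{A:reg} are in force. We repeatedly use the following \emph{comparison principle}: inequalities $a\psi\le\varphi\le b\psi$ with constants $a,b>0$ are preserved by every o.p.m.\ and by every $T^\theta_{s,t}$. Define
$$
F_{s,t}(\theta)=\log\sup_xT^\theta_{s,t}\one(x),\qquad\beta^\theta_{s,t}=e^{-F_{s,t}(\theta)}T^\theta_{s,t}\one.
$$
Both depend only on $Y_{s+1},\dots,Y_t$. By \ref{A:doeblin}, $\osc\log T^\theta_t\varphi\le\kappa$ for all $\varphi\in\mathcal F$, so $e^{-\kappa}\le\beta^\theta_{s,t}\le1$. For $s\le t\le u$, it follows that
\begin{align}
\label{eq:junction}
B_{s,t,u}(\theta):=F_{s,u}(\theta)-F_{s,t}(\theta)-F_{t,u}(\theta)&=\log\frac{\sup T^\theta_{s,t}\beta^\theta_{t,u}}{\sup T^\theta_{s,t}\one}\in[-\kappa,0],\\
\label{eq:boundary}
\ell_n(\theta)-F_{0,n}(\theta)&=\log\bar P_0(\beta^\theta_{0,n})\in[-\kappa,0].
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
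Every o.p.m.\ satisfies H\"older's inequality
$$
\bar Q(\varphi^\lambda\psi^{1-\lambda})\le\bar Q(\varphi)^\lambda\bar Q(\psi)^{1-\lambda},\qquad\lambda\in[0,1].
$$
Indeed, by homogeneity we can assume $\bar Q(\varphi)=\bar Q(\psi)=1$, and then use $\varphi^\lambda\psi^{1-\lambda}\le\lambda\varphi+(1-\lambda)\psi$. Thus o.p.m.s preserve log-convexity in $\theta$, as do products. By \ref{A:reg} and induction on $t-s$, the function $\log T^\theta_{s,t}\varphi(x)+\frac12\Lambda_{s,t}|\theta|^2$ is convex in $\theta$. By comparison, $\log T^\theta_{s,t}\varphi(x)$ is also $\Lambda_{s,t}$-Lipschitz. Applying one more o.p.m.\ gives the same two properties for $F_{s,t}$ and for $\ell_n$.

We have $|F_{0,n}|\le\Lambda_{0,n}$. By \eqref{eq:junction} and stationarity, $\E F_{0,n}(\theta)$ is sub-additive in $n$, so $n^{-1}\E F_{0,n}(\theta)$ has a finite limit. By \eqref{eq:boundary}, $n^{-1}\E\ell_n(\theta)$ has the same limit.
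\end{proof}

\begin{lem}
\label{lem:delta}
The coefficient $\delta^\theta_{s,t}$ is at most $2\kappa$, is $4\Lambda_{s,t}$-Lipschitz in $\theta$, and does not increase when the interval $(s,t]$ is enlarged. For every integer $b\ge1$ and every $v\ge0$,
\begin{equation}
\label{eq:windows}
\PP(\delta_{0,2b^2}>v)\le\PP(\delta_{0,b}>v)^b+b\alpha(b).
\end{equation}
\end{lem}

\begin{proof}
The first two claims follow from the oscillation and Lipschitz bounds on $\log T^\theta_{s,t}\varphi$. Increasing $t$ shrinks the range of the operator. Decreasing $s$ applies further operators, which cannot increase the oscillation of a log-ratio, by comparison. Hence $\delta_{0,2b^2}>v$ implies $\delta_{2ib,(2i+1)b}>v$ for all $0\le i<b$. These $b$ events depend on windows separated by gaps of length $b$, and \eqref{eq:windows} follows by applying the definition of $\alpha(b)$ repeatedly.
\end{proof}

\begin{lem}
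\label{lem:local}
For all $s\le t\le u$, all integers $N\ge1$ and all $\theta\in\Theta$,
$$
|B_{s,t,u}(\theta)-B_{s,t,u}(\theta_0)|\le2(\delta_{t-N,t}+\delta_{t,t+N})+6\Lambda_{t-N,t+N}|\theta-\theta_0|.
$$
The same bound, with $t=0$, holds for $\ell_n-F_{0,n}$ in place of $B_{s,t,u}$.
\end{lem}

\begin{proof}
Put $s'=\max(s,t-N)$ and $u'=\min(u,t+N)$. If $u'<u$, then $\beta^\theta_{t,u}$ and $\beta^\theta_{t,u'}$ both lie in the range of $T^\theta_{t,t+N}$ and both have supremum $1$. Their log-ratio is therefore at most $\delta^\theta_{t,t+N}$ in absolute value. Replacing $u$ by $u'$ in \eqref{eq:junction} changes it by at most this amount.

If $s<s'$, the function $\log(T^\theta_{s',t}\beta^\theta_{t,u'}/T^\theta_{s',t}\one)$ takes its values in a closed interval of length $\delta^\theta_{t-N,t}$. By comparison, this interval contains both $B_{s,t,u'}(\theta)$ and $B_{s',t,u'}(\theta)$. In all cases,
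$$
|B_{s,t,u}(\theta)-B_{s',t,u'}(\theta)|\le\delta^\theta_{t-N,t}+\delta^\theta_{t,t+N}.
$$
Apply this at $\theta$ and at $\theta_0$. The claim follows from the Lipschitz bound in Lemma~\ref{lem:delta} and the fact that $B_{s',t,u'}$ is $2\Lambda_{t-N,t+N}$-Lipschitz. For \eqref{eq:boundary}, only the first replacement is needed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
(i) By \eqref{eq:windows}, for some $p>0$ and all large $b$,
$$
\omega_{2b^2}\le(\log b)^{-a}+2\kappa\big((1-p)^b+b\alpha(b)\big).
$$
By monotonicity $\omega_n=O((\log n)^{-a})$, which gives \eqref{eq:dini}.

(ii) Functions in the range of $T^{\theta_0}_t$ depend on $u$ only. Let $\varphi$ and $\varphi e^\chi$ be two functions of $u$, and let $\pi_\lambda$ be the probability on $\mathcal U$ proportional to $\varphi e^{\lambda\chi}$. For fixed $x$ and $z'$, the derivative of
$$
\lambda\mapsto\log\sum_{u'}w_{\theta_0}(x,(z',u'),Y_t)\varphi(u')e^{\lambda\chi(u')}
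$$
is the mean of $\chi$ under a probability that dominates $e^{-2M(Y_t)}\pi_\lambda$. The increment of this function over $[0,1]$ thus lies in an interval of length $(1-e^{-2M(Y_t)})\osc\chi$ which does not depend on $(x,z')$. This remains true after taking the supremum over $z'$. Hence $\delta_{0,n}\le2\kappa\prod_{t=1}^{n-1}(1-e^{-2M(Y_t)})$. By the ergodic theorem this decays exponentially almost surely, and (i) applies.
\end{proof}

\section{Auxiliary results and proofs for Section~\ref{sec:asymp}}

In the first three subsections, Assumptions~\ref{A:mix}--\ref{A:max} are in force. After translating and dilating the parameter, we assume that $\theta_0=0$ and that $\Theta$ contains the closed unit ball. Constants $c,C$ may change from line to line but do not depend on $n$, $m$ or $\theta$. A quantity is \emph{negligible} if it is $O(m^{-p})$ for every $p$. A tilde over a random variable denotes centring, $\widetilde Z=Z-\E Z$. We identify a pair $(s,t)$ with the integer interval $I=(s,t]$.

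Let $D_I(\theta)=F_I(\theta)-F_I(0)$. Let $G_I$ be the subgradient of least norm at $0$ of the convex function $F_I(\theta)+\frac12\Lambda_I|\theta|^2$. It is a measurable function of the observations in $I$, and $|G_I|\le\Lambda_I$. Set
$$
R_I(\theta)=D_I(\theta)-\theta^\top G_I.
$$

\subsection{Regularity at the maximum}

For an integer $m\ge1$, put $b=\lceil m^{1/16}\rceil$ and $N=2b^2\le8m^{1/8}$, and define
$$
\varepsilon_m=\omega_b+m^{-1/8},\qquad\eta_t=2(\delta_{t-N,t}+\delta_{t,t+N})+6m^{-1/3}\Lambda_{t-N,t+N}.
$$
The sequence $\varepsilon_m$ is non-increasing and at most $2\kappa+1$.

By Markov's inequality and \eqref{eq:windows}, $\PP(\delta_{0,N}>2\omega_b)\le2^{-b}+b\alpha(b)$, which is negligible. So is $\PP(M(Y_0)>m^{1/12})$. If the two coefficients $\delta$ in $\eta_t$ are at most $2\omega_b$ and each term of $\Lambda_{t-N,t+N}$ is at most $m^{1/12}$, then $\eta_t\le8\omega_b+96m^{-1/8}$. Using also $\delta_{0,N}\le2\kappa$ and $\|\Lambda_{0,2N}\|_4\le CN$, we obtain
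\begin{equation}
\label{eq:eta}
\PP(\eta_t>96\varepsilon_m)\text{ is negligible},\qquad\|\eta_t\|_4\le C\varepsilon_m.
\end{equation}

Let $|\theta|\le m^{-1/3}$. By Lemma~\ref{lem:local}, for all $s\le t\le u$ and all $n$,
\begin{equation}
\label{eq:defect}
|D_{s,u}(\theta)-D_{s,t}(\theta)-D_{t,u}(\theta)|\le\eta_t,\qquad|\ell_n(\theta)-\ell_n(0)-D_{0,n}(\theta)|\le\eta_0.
\end{equation}
The first bound gives $|\E D_{0,kn}-k\E D_{0,n}|\le k\E\eta_0$. Dividing by $k$ and letting $k\to\infty$,
\begin{equation}
\label{eq:mean}
\big|\E D_{0,n}(\theta)-n(\ell(\theta)-\ell(0))\big|\le C\varepsilon_m\qquad\text{for all }n.
\end{equation}
For arbitrary $\theta\in\Theta$, the bounds \eqref{eq:defect} and \eqref{eq:mean} hold with $\kappa$ on the right-hand side, by \eqref{eq:junction} and \eqref{eq:boundary}.

\begin{lem}
\label{lem:remainder}
If $|I|\le m$ and $|\theta|\le m^{-1/3}$, then $\|R_I(\theta)\|_4\le C(m|\theta|^2+\varepsilon_m)$.
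\end{lem}

\begin{proof}
Consider the second difference $H_I=D_I(\theta)+D_I(-\theta)+\Lambda_I|\theta|^2$. It is the sum of the two terms $R_I(\pm\theta)+\frac12\Lambda_I|\theta|^2$, which are non-negative by convexity. Hence
$$
0\le H_I\le3\Lambda_I|\theta|,\qquad|R_I(\theta)|\le H_I+\Lambda_I|\theta|^2.
$$
By \eqref{eq:defect}, $|H_{s,u}-H_{s,t}-H_{t,u}|\le2\eta_t$. In particular $H_{0,t}\le H_{0,m}+2\eta_t$ for $t\le m$, so it is enough to bound $\|H_{0,m}\|_4$.

\emph{First moment.} Since $0$ maximises $\ell$, \eqref{eq:mean} gives $\E D_I(\pm\theta)\le C\varepsilon_m$. We can therefore fix a constant $C_1\ge96$ such that $z=C_1(m|\theta|^2+\varepsilon_m)$ satisfies $\E H_I\le z/2$ whenever $|I|\le m$. As $H_I\ge0$, it follows that $\PP(H_I>z)\le1/2$.

\emph{Tail.} Let $A$ be the event that $\eta_t\le z$ for all $0\le t\le m$. By \eqref{eq:eta}, $\PP(A^{\mathrm c})$ is negligible. Fix $v\ge0$ and let $\tau$ be the first $t\ge1$ with $H_{0,t}>v$. For $t\le m$, put $t'=\min(t+N,m)$ and note that $H_{t-1,t'}\le\eta_t$. On $A\cap\{\tau=t\}$,
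$$
v-2z<H_{0,m}\le H_{0,t-1}+H_{t-1,t'}+H_{t',m}+4z\le v+5z+H_{t',m}.
$$
The event $\{\tau=t\}$ depends on the observations up to time $t$. The variable $H_{t',m}$ is either zero or a function of the observations after time $t+N$. Therefore
\begin{align*}
\PP(H_{0,m}>v+6z)&\le\PP(A^{\mathrm c})+\sum_{t=1}^m\PP(\tau=t,\ H_{t',m}>z)\\
&\le\PP(A^{\mathrm c})+\tfrac12\PP(\tau\le m)+m\alpha(N)\\
&\le\tfrac12\PP(H_{0,m}>v-2z)+\pi_m,
\end{align*}
where $\pi_m$ is negligible, uniformly in $v$ and $\theta$. Taking $v=(8i+2)z$ and iterating gives $\PP(H_{0,m}>8iz)\le2^{-i}+2\pi_m$ for all integers $i\ge0$.

\emph{Fourth moment.} Integrate this tail up to $m^3$, and use $\E H_{0,m}^8\le Cm^8$ beyond that level. This yields
$$
\E H_{0,m}^4\le Cz^4+2\pi_mm^{12}+Cm^{-4}\le Cz^4,
$$
because $z\ge m^{-1/8}$.
\end{proof}

\begin{lem}
\label{lem:score}
If $s\le t\le u$ and $u-s\le m$, then $\|G_{s,u}-G_{s,t}-G_{t,u}\|_4\le C\sqrt{m\varepsilon_m}$.
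\end{lem}

\begin{proof}
Let $\theta$ point along a coordinate axis, with $|\theta|^2=\varepsilon_m/((2\kappa+1)m)\le1/m$. By \eqref{eq:defect},
$$
|\theta^\top(G_{s,u}-G_{s,t}-G_{t,u})|\le\eta_t+|R_{s,u}(\theta)|+|R_{s,t}(\theta)|+|R_{t,u}(\theta)|.
$$
The right-hand side has $L^4$ norm at most $C\varepsilon_m$, by \eqref{eq:eta} and Lemma~\ref{lem:remainder}. Divide by $|\theta|$.
\end{proof}

\subsection{Summation over scales}

If $Z$ and $Z'$ depend on the observations up to time $0$ and from time $k$ on, respectively, then $|\mathrm{Cov}(Z,Z')|\le C\alpha(k)^{1/2}\|Z\|_4\|Z'\|_4$ \citep{Dav68}. Consequently, if $Z_1,\dots,Z_k$ depend on the observations in disjoint non-empty intervals, then
\begin{equation}
\label{eq:sum}
\|\widetilde Z_1+\dots+\widetilde Z_k\|_2\le C\sqrt k\max_i\|Z_i\|_4.
\end{equation}

Fix $n$ and let $j_n=\lceil\log_2n\rceil$. For $0\le j\le j_n$, let $\mathcal P_j$ be the partition of $(0,n]$ obtained by cutting at the multiples of $2^j$. It has at most $2n2^{-j}$ elements. For $j\ge1$, each of them is a union of at most two elements of $\mathcal P_{j-1}$. Define
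$$
S_j=\sum_{I\in\mathcal P_j}\widetilde G_I,\qquad U_j(\theta)=\sum_{I\in\mathcal P_j}\widetilde D_I(\theta),\qquad\Delta_n=\frac{S_{j_n}}{\sqrt n}=\frac{\widetilde G_{0,n}}{\sqrt n}.
$$
By \eqref{eq:sum} and Lemma~\ref{lem:score},
\begin{equation}
\label{eq:scales}
\|S_0\|_2\le C\sqrt n,\qquad\|S_j-S_{j-1}\|_2\le C\sqrt{n\varepsilon_{2^j}}.
\end{equation}
Since $\omega$ is non-increasing, $\sqrt{\omega_{2^i}}\le2\sum_{2^{i-1}<k\le2^i}\sqrt{\omega_k}/k$. Hence
\begin{equation}
\label{eq:condense}
\sum_{j=0}^{j_n}\sqrt{\varepsilon_{2^j}}\le C+16\sum_{0\le i\le j_n/16}\sqrt{\omega_{2^i}}\le Cr_n,
\end{equation}
and $\|S_j\|_2\le C\sqrt n\,r_n$ for all $j\le j_n$.

\begin{lem}
\label{lem:variance}
For $\theta\in\Theta$ with $|\theta|\ge n^{-1/2}$,
$$
\big\|D_{0,n}(\theta)-n(\ell(\theta)-\ell(0))\big\|_2\le C\sqrt n\,r_n|\theta|.
$$
\end{lem}

\begin{proof}
If $|\theta|\le1$, choose $j$ with $2^j\le|\theta|^{-2}<2^{j+1}$, and otherwise take $j=0$. In both cases $j\le j_n$ and $2^{-j/2}\le2|\theta|$. Moreover $\|R_I(\theta)\|_4\le C$ for $I\in\mathcal P_j$, by Lemma~\ref{lem:remainder} in the first case and by the Lipschitz bound in the second. By \eqref{eq:sum},
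$$
\|U_j(\theta)-\theta^\top S_j\|_2\le C\sqrt n|\theta|.
$$
The additivity defects of $D$ are at most $\kappa$, so \eqref{eq:sum} also gives $\|U_i(\theta)-U_{i-1}(\theta)\|_2\le C\sqrt{n2^{-i}}$. The sum of these bounds over $i>j$ is at most $C\sqrt n|\theta|$. As $U_{j_n}=\widetilde D_{0,n}$, we get $\|\widetilde D_{0,n}(\theta)\|_2\le C\sqrt n\,r_n|\theta|$. Finally, $\E D_{0,n}(\theta)$ differs from $n(\ell(\theta)-\ell(0))$ by at most $\kappa\le\kappa\sqrt n|\theta|$.
\end{proof}

\subsection{Proofs of the limit theorems}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\bar M=\E M(Y_0)$. We work on the event $\Lambda_{0,n}\le2n\bar M$, whose probability tends to $1$. Fix $\zeta\in(0,1/2]$ with $\bar M\zeta^2\le c_0/16$.

For $Kr_n/\sqrt n\le\rho\le1/3$, cover the shell $\{\rho\le|\theta|\le2\rho\}$ by at most $C$ cubes of diameter $\zeta\rho$, each meeting the shell. Their vertices $\theta'$ satisfy $\rho/2\le|\theta'|\le3\rho\le1$. For $\theta$ in the shell, the function $D_{0,n}+\frac12\Lambda_{0,n}|\cdot-\,\theta|^2$ is convex, so
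$$
D_{0,n}(\theta)\le\max_{\theta'}D_{0,n}(\theta')+c_0n\rho^2/16.
$$
At each vertex, $n(\ell(\theta')-\ell(0))\le-c_0n\rho^2/4$ by \ref{A:max}. By Lemma~\ref{lem:variance} and Chebyshev's inequality, $\max_{\theta'}D_{0,n}(\theta')\le-c_0n\rho^2/8$ outside an event of probability at most $Cr_n^2/(n\rho^2)$. Then $D_{0,n}(\theta)\le-c_0n|\theta|^2/64$ on the shell. Over the values $\rho=2^iKr_n/\sqrt n\le1/3$ with $i\ge0$, the exceptional probabilities sum to at most $C/K^2$.

On $\{|\theta|\ge1/3\}$, Lemma~\ref{lem:variance} and the Lipschitz bound show that $D_{0,n}/n\to\ell-\ell(0)$ uniformly in probability. Altogether, with probability at least $1-C/K^2-o(1)$, we have $D_{0,n}(\theta)\le-cn|\theta|^2$ whenever $|\theta|\ge Kr_n/\sqrt n$. By \eqref{eq:boundary}, $f_{\uvtheta}(\theta\given Y_{1:n})\le e^{\kappa+D_{0,n}(\theta)}/f_{\uvtheta}(0)$, which gives the stated bound. For large $K$ this bound is below $1/2$, and the claim on the MAP follows.
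\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:LAN}]
Here $\varepsilon_m\to0$. Fix $h$ and an integer $i\ge1$, and put $\theta=h/\sqrt n$, $j=j_n-i$ and $m=2^j$. For large $n$ we have $|\theta|\le m^{-1/3}$, and $\mathcal P_j$ has at most $2^i$ elements. From \eqref{eq:defect}, Lemma~\ref{lem:remainder} with \eqref{eq:sum}, and \eqref{eq:scales}, respectively,
\begin{align*}
\|\widetilde D_{0,n}(\theta)-U_j(\theta)\|_2&\le C2^i\varepsilon_m,\\
\|U_j(\theta)-\theta^\top S_j\|_2&\le C2^{i/2}(2^{-i}|h|^2+\varepsilon_m),\\
\|\theta^\top S_j-h^\top\Delta_n\|_2&\le Ci|h|\sqrt{\varepsilon_m}.
\end{align*}
Together with \eqref{eq:mean} and the second bound in \eqref{eq:defect}, these give
$$
\limsup_n\|\ell_n(h/\sqrt n)-\ell_n(0)-h^\top\Delta_n-\gamma_n(h)\|_2\le C2^{-i/2}|h|^2.
$$
Letting $i\to\infty$ proves \eqref{eq:LAN} for fixed $h$.

The function $\ell(\theta)+\frac12\bar M|\theta|^2$ is convex and $\ell(-\theta)\le\ell(0)$. Hence
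\begin{equation}
\label{eq:gamma}
-\bar M|h|^2\le\gamma_n(h)\le0\qquad\text{for }|h|\le\sqrt n.
\end{equation}
The two functions
$$
\gamma_n(h)+\tfrac12\bar M|h|^2\qquad\text{and}\qquad\ell_n(h/\sqrt n)-\ell_n(0)-h^\top\Delta_n+\tfrac1{2n}\Lambda_{0,n}|h|^2
$$
are convex in $h$ and bounded in probability at each point, and their difference tends to zero in probability at each point. On a ball, the Lipschitz constant of a convex function is controlled by its values at the centre and at the vertices of a larger cube. The convergence is therefore uniform on balls.

Now assume \eqref{eq:dini}. A centred stationary sequence with fourth moments and $\sum_k\alpha(k)^{1/2}<\infty$ satisfies the central limit theorem, with convergence of the variances \citep{Ibr62}. For fixed $j$, the sum $S_j$ is a partial sum of such a sequence, up to one incomplete block. Thus $S_j/\sqrt n\to\mathrm N(0,\Sigma_j)$ in distribution and $\mathrm{Cov}(S_j/\sqrt n)\to\Sigma_j$, for some $\Sigma_j$. By \eqref{eq:scales} and \eqref{eq:condense},
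$$
\limsup_n\|\Delta_n-S_j/\sqrt n\|_2\le C\sum_{i>j}\sqrt{\varepsilon_{2^i}}\to0\qquad\text{as }j\to\infty.
$$
It follows that $(\Sigma_j)$ is a Cauchy sequence, that its limit $\Sigma$ is the limit of $\mathrm{Cov}(\Delta_n)$, and that $\Delta_n\to\mathrm N(0,\Sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BvM} and Corollary~\ref{cor:freq}]
Write $p_n(h)=f_{\uvtheta}(h/\sqrt n\given Y_{1:n})$. Since $r_n$ is bounded, Theorem~\ref{thm:rate} shows that $\sup_{|h|>K}p_n(h)\to0$ in probability as $n\to\infty$ and then $K\to\infty$. In particular $\sup_{|h|\le K}p_n(h)=1$ with probability close to $1$ when $K$ and $n$ are large. By \eqref{eq:LAN} and \ref{A:prior}, uniformly on balls,
\begin{equation}
\label{eq:logpost}
\log p_n(h)-\log p_n(0)=h^\top\Delta_n+\gamma_n(h)+o_{\PP}(1).
\end{equation}

Assume (a). Then $\gamma_n(h)\to-\frac12h^\top\mathcal Jh$ uniformly on balls. Since $\Delta_n$ is tight, maximising \eqref{eq:logpost} over a large ball gives
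$$
-2\log p_n(0)=\Delta_n^\top\mathcal J^{-1}\Delta_n+o_{\PP}(1).
$$
Substituting back, $p_n(h)=\Nb(h;\mathcal J^{-1}\Delta_n,\mathcal J^{-1})+o_{\PP}(1)$ uniformly on balls. Both functions are uniformly small outside a large ball, so (b) holds with the stated $\mu_n$. Evaluating (b) at $\theta^*_n$ gives $\sqrt n\theta^*_n-\mathcal J^{-1}\Delta_n\to0$ in probability. This also proves the corollary.

Assume (b). With probability close to $1$, the normal function in (b) exceeds $1/2$ at some $\theta$ with $|\theta|\le K/\sqrt n$, so $\sqrt n\mu_n$ is tight. We can therefore take logarithms in (b), uniformly for $h=\sqrt n\theta$ in a ball. Comparing with \eqref{eq:logpost} gives, uniformly for $|h|\le2$,
$$
\gamma_n(h)+\tfrac12h^\top\mathcal Jh=h^\top b_n+o_{\PP}(1),\qquad b_n=\sqrt n\mathcal J\mu_n-\Delta_n.
$$
By \eqref{eq:gamma}, the left-hand side is at most $C|h|^2$ in absolute value. Taking $h$ small along each axis shows that $b_n\to0$ in probability. The left-hand side is deterministic, so it tends to zero uniformly for $|h|\le2$. Every small $\theta\ne0$ equals $h/\sqrt n$ for some $n$ and some $1\le|h|\le2$, and (a) follows.
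\end{proof}

\subsection{Proof of sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The hidden state will record the past observations, and each time scale will add a term to the score. All these terms are positively correlated with the sample mean, so their standard deviations add up.

\emph{The model.} Let the $Y_t$ be independent and uniform on $\{-1,1\}$. For $j\ge1$, set $a_j=\sqrt{v_{4^j}}/4$ and $\rho_j=a_j2^{-j}$, so that $\rho_{j+1}\le\rho_j/2$. Let $A_n=\sum_{j\ge1:\,4^j\le n}a_j$. By monotonicity $\tilde r_n\le C+12A_n$, so $A_n\to\infty$. Also $A_n=O(\log n)$.

Take $\mathcal X=\{-1,1\}^{\mathbb N}$. For $x=(x_1,x_2,\dots)$, write $yx=(y,x_1,x_2,\dots)$ and $x^-=(x_2,x_3,\dots)$. For $x\ne x'$, let $\mathrm d(x,x')=a_j^2$, where $j\ge1$ is the least index such that $x$ and $x'$ differ within their first $4^j$ coordinates. This is an ultrametric, and
\begin{equation}
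\label{eq:ultra}
\mathrm d(x',yx)\le\mathrm d(x'^-,x)+a_1^2\one\{x_1'\ne y\}.
\end{equation}
Fix an odd $C^2$ function $\psi$ with $0\le\psi(u)\le u$ for $u\ge0$, $\psi(u)=u$ on $[0,1]$ and $\psi(u)=0$ for $u\ge2$. With $\sign0=0$, put
$$
\xi_j(x)=\sign(x_1+\dots+x_{4^j}),\qquad\phi_\theta(x)=\sum_{j\ge1}\rho_j^2\psi(\theta/\rho_j)\xi_j(x).
$$
The intervals $(\rho_j,2\rho_j)$ are disjoint, so for each $\theta$ at most one term has a non-zero second derivative. Hence $\phi_\theta$ and $\partial_\theta\phi_\theta$ are bounded, and $\partial_\theta\phi_\theta$ is Lipschitz in $\theta$ with constant $L=\sup|\psi''|$. Define
\begin{align*}
\log q(x,x')&=-8\,\mathrm d(x'^-,x),\\
\log g_\theta(x',y)&=-8a_1^2\one\{x'_1\ne y\}+\phi_\theta(x')-\theta^2/2.
\end{align*}
Assumptions~\ref{A:mix}--\ref{A:reg} and \ref{A:prior} hold. The dependence on $\theta$ is made quadratic in the last step.

\emph{The likelihood.} By \eqref{eq:ultra}, if $\Psi$ is $8$-Lipschitz for $\mathrm d$, then
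\begin{equation}
\label{eq:truth}
\sup_{x'}\big\{\Psi(x')-8\,\mathrm d(x'^-,x)-8a_1^2\one\{x'_1\ne y\}\big\}=\Psi(yx).
\end{equation}
For any signs $y_1,\dots,y_k$, the function
$$
\Psi(x)=\phi_\theta(x)+\phi_\theta(y_1x)+\dots+\phi_\theta(y_k\cdots y_1x)
$$
is $8$-Lipschitz. Indeed, let $j$ be the index that defines $\mathrm d(x,x')$. For $i<j$, the values of $\xi_i$ in $\Psi(x)$ and $\Psi(x')$ agree. For $i\ge j$, they differ in at most $4^i$ terms. Therefore
$$
|\Psi(x)-\Psi(x')|\le2\sum_{i\ge j}a_i^2|\psi(\theta/\rho_i)|\le2a_j^2\sum_{i:\,|\theta|<2\rho_i}\frac{|\theta|}{\rho_i}\le8a_j^2.
$$
Backward induction with \eqref{eq:truth} now gives $\log T^\theta_{0,n}\one(x)=\sum_{t=1}^n\phi_\theta(Y_t\cdots Y_1x)-n\theta^2/2$. Let $X_t=(Y_t,Y_{t-1},\dots)$ and $V_j=\sum_{t=1}^n\xi_j(X_t)$. Comparing $x$ with $X_0$,
\begin{equation}
\label{eq:W}
\big|\ell_n(\theta)-W(\theta)+n\theta^2/2\big|\le8a_1^2,\qquad W(\theta)=\sum_{j\ge1}\rho_j^2\psi(\theta/\rho_j)V_j.
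\end{equation}
Since $\E V_j=0$, we have $\ell(\theta)=-\theta^2/2$, which proves (i).

\emph{Forgetting.} At $\theta=0$ we have $\phi_0=0$. For any $\varphi\in\mathcal F$, the function $\log T^0_n\varphi$ is a supremum of $8$-Lipschitz functions and so is $8$-Lipschitz. By \eqref{eq:truth},
$$
\log T^0_{0,n}\varphi(x)=\log T^0_n\varphi(Y_{n-1}\cdots Y_1x).
$$
Its oscillation is at most $8a_j^2$, where $j\ge1$ is the least index with $4^j\ge n$. Thus $\delta_{0,n}\le16a_j^2=v_{4^j}\le v_n$, which proves (ii).

\emph{Upper bound near zero.} A sum of $k$ consecutive terms $\xi_j(X_t)$ has $L^4$ norm at most $C2^j\sqrt k$. This is trivial if $k\le4^j$. Otherwise, split it by the residue of $t$ modulo $4^j$ into $4^j$ sums of independent bounded centred variables. Using also $|V_j|\le n$,
$$
\E\sum_j\rho_j|V_j|\le C\sqrt nA_n+a_1n\sum_{4^j>n}2^{-j}\le C\sqrt nA_n
$$
for large $n$. Since $|W(\theta)|\le|\theta|\sum_j\rho_j|V_j|$, \eqref{eq:W} gives
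\begin{equation}
\label{eq:upper}
\sup\{\ell_n(\theta):|\theta|\le\epsilon_n\tilde r_n/\sqrt n\}\le o_{\PP}(A_n^2).
\end{equation}

\emph{Lower bound further out.} Fix $\zeta\in(0,1)$, and let $\theta_n=\zeta A_n/\sqrt n$ and $\sigma_n=\|W(\theta_n)\|_2$. Since $(a_j)$ is non-increasing, the indices with $4^j\le\sqrt n$ contribute at least $A_n/3$ to $A_n$ for large $n$. Those among them with $\rho_j<\theta_n$ satisfy $a_j<A_nn^{-1/4}$ and contribute $o(A_n)$. So the set $\mathcal K=\{j:4^j\le\sqrt n,\ \rho_j\ge\theta_n\}$ satisfies $\sum_{j\in\mathcal K}a_j\ge A_n/4$ for large $n$.

Let $\Gamma=\sum_{t=1-n}^nY_t$. We have $\E(V_j\Gamma)\ge0$ for all $j$. For $j\in\mathcal K$, Khintchine's inequality gives
$$
\E(V_j\Gamma)=n\E|Y_1+\dots+Y_{4^j}|\ge n2^j/\sqrt3.
$$
By the Cauchy--Schwarz inequality, for large $n$,
$$
\sigma_n\ge\frac{\E(W(\theta_n)\Gamma)}{\sqrt{2n}}\ge\frac{\theta_n\sqrt nA_n}{10}=\frac{\zeta A_n^2}{10}.
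$$

Only indices with $\rho_j>\theta_n/2$ contribute to $W(\theta_n)$. They satisfy $4^j\le m:=\lceil4a_1^2/\theta_n^2\rceil$, and $m/n\to0$. Group the times $t$ into blocks of length $m$. This writes $W(\theta_n)$ as a sum of $\lceil n/m\rceil$ centred $1$-dependent variables, each of $L^4$ norm at most $C\theta_n\sqrt mA_n$. For centred $1$-dependent variables whose sum has variance one, the Kolmogorov distance from the sum to $\mathrm N(0,1)$ is at most a universal constant times the sum of their third absolute moments \citep{CS04}. For $W(\theta_n)/\sigma_n$ this bound is $O(\sqrt{m/n})$. Hence
$$
\limsup_n\PP\big(|W(\theta_n)|\le\zeta^2A_n^2\big)\le10\zeta.
$$
Outside this event, since $W$ is odd, \eqref{eq:W} gives $\max_\pm\ell_n(\pm\theta_n)\ge\zeta^2A_n^2/2-8a_1^2$. Compare with \eqref{eq:upper}, and let $n\to\infty$ and then $\zeta\to0$. This proves (iii).

\emph{Quadratic dependence on $\theta$.} Add to the state a coordinate $u\in[-1,1]$ on which $q$ does not depend. In $g_\theta$, replace $\phi_\theta(x)$ by
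$$
\phi_u(x)+(\theta-u)\partial_u\phi_u(x)-\tfrac L2(\theta-u)^2.
$$
This is a quadratic polynomial in $\theta$ with bounded coefficients, and its maximum over $u$ is $\phi_\theta(x)$. The operators are therefore unchanged on functions of $x$ alone. They map every function in $\mathcal F$ to a function of $x$ alone with $8$-Lipschitz logarithm. So $\ell_n$ and the bound on $\delta_{0,n}$ are unchanged.

Finally, $q(x,\cdot)$ is a possibility function. To make $g_\theta(x,\cdot)$ one too, multiply it by a small constant and add a third observation symbol, which has possibility $1$ and is never observed. This changes neither the posterior nor $\delta_{0,n}$.
\end{proof}

\subsection{The two-state example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Assumptions~\ref{A:mix}--\ref{A:reg} and \ref{A:prior} hold, with $M(y)=C(1+y^2)$. Let $W_t(x)$ be the maximum of $\sum_{i=1}^t(\theta x_iY_i-\kappa\one\{x_i\ne x_{i-1}\})$ over paths with $x_t=x$. Then
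\begin{equation}
\label{eq:ising}
\ell_n(\theta)=-\frac12\sum_{t=1}^nY_t^2-\frac{n\theta^2}2+\max_xW_n(x).
\end{equation}
The formula for $\ell$ is clear at $\theta=0$, so let $b=2|\theta|>0$. Put $Z_t=W_t(1)-W_t(-1)$ and let $\bar Z_t$ be its projection onto $[-\kappa,\kappa]$. Dynamic programming gives
$$
Z_t=\bar Z_{t-1}+2\theta Y_t,\qquad W_t(1)-W_{t-1}(1)=\theta Y_t+(-Z_{t-1}-\kappa)^+.
$$
Consider the law with atoms $p=b/(2(b+\kappa))$ at $\pm\kappa$ and density $p/b$ between them. Its convolution with the density $e^{-|z|/b}/(2b)$ of $2\theta Y_t$ equals $p/b$ on $(-\kappa,\kappa)$. By symmetry, this law is invariant for $\bar Z_t$. Changing $W_0$ by a bounded amount does not affect the growth rate of $W_t$, so we can start from this law. The overshoot of $Z_t$ below $-\kappa$ then occurs with probability $p$ and is exponential with mean $b$. The mean increment of $W_t(1)$ is therefore $pb=2\theta^2/(2|\theta|+\kappa)$. Since $\E|Z_t|$ is bounded and $\E Y_0^2=2$, the formula for $\ell$ follows.

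(i) On $[0,2]$, the derivative $\ell'(\theta)=1-\theta-\kappa^2/(2\theta+\kappa)^2$ is strictly concave. It vanishes at $0$ and at $\theta_0=1-a^2$, where $2\theta_0+\kappa=2(1+a)$. So $\theta_0$ is the unique maximiser, and $-\ell''(\theta_0)=1-2a^2/(1+a)=\mathcal J>0$. This gives \ref{A:max} and \eqref{eq:taylor}.

If $\theta_0Y_1>\kappa$, then $x_1=1$ is optimal whatever $x_0$ and $x_2$ are, so $\delta_{0,2}=0$. This event has positive probability, so Proposition~\ref{prop:suff}(i) and Theorem~\ref{thm:BvM} apply. By \eqref{eq:ising}, $\ell_n(\theta)+n\theta^2/2$ is convex and piecewise affine. The derivative of $\ell_n$ jumps upwards at each kink, so no kink is an interior maximiser. Away from the kinks, $\ell_n''=-n$.

(ii) We have $\ell(\theta)-\ell(0)\le-(1/2-2/\kappa)\theta^2$, with equality up to $O(|\theta|^3)$. This gives \ref{A:max} and \eqref{eq:taylor} with $\theta_0=0$. At $\theta=0$, $T^0_{0,n}\varphi(x)$ is proportional to $\max(\varphi(x),e^{-\kappa}\varphi(-x))$, so $\delta_{0,n}=2\kappa$.

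The posterior is even in $\theta$, so it equals $1$ at two opposite points. A normal possibility function that is close to $1$ at both is also close to $1$ at $0$. A uniform normal approximation would thus force $f_{\uvtheta}(0\given Y_{1:n})\to1$ in probability. On the other hand, let $\bar Y_n$ be the sample mean. Taking a constant path and $\theta=\bar Y_n$ in \eqref{eq:ising} gives $f_{\uvtheta}(0\given Y_{1:n})\le\exp(-n\bar Y_n^2/2)$ whenever $|\bar Y_n|\le2$. Since $\sqrt n\bar Y_n\to\mathrm N(0,2)$ in distribution, this is a contradiction.
\end{proof}

\end{document}
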